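# Two-Sided Complexity Results for MCMC Derived from Drift Conditions on Arbitrary Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Rosenthal obtained MCMC complexity bounds from a drift condition that holds only on a "large set". Their theorem requires the large set to be a sublevel set of the drift function, or else requires a further inequality for a restricted chain. We show that neither requirement is needed for reversible chains or for Gibbs samplers with a fixed number of blocks, although they cannot be dropped for general chains. Our bound allows any initial distribution and comes with a matching lower bound. We apply it to the Gibbs sampler related to the James–Stein estimator and obtain an explicit asymptotic formula for the mixing time from every initial state. The formula proves the $O(\log n)$ bound conjectured by Yang and Rosenthal, and in the conjectured range it is exact up to a bounded number of iterations. It also covers their "bad" states. From the worst of these, the sampler has a cutoff at an explicit multiple of $\sqrt n$, with a Gaussian window of order $n^{1/4}$.

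## 1. Introduction

A basic question about a Markov chain Monte Carlo (MCMC) algorithm is how its running time grows with the number of parameters $p$ and the sample size $n$. On general state spaces, explicit total variation bounds usually come from a drift condition and a minorization condition [7, 22, 23]. Such bounds often deteriorate badly as the dimension grows, even when the algorithm does not [18, 20].

Yang and Rosenthal [26] addressed this by imposing the drift condition only on a "large set" $R_0$, which excludes the states where the drift is poor. A related localization had been used for the Langevin algorithm in [8]. Their Theorem 2.6 bounds the distance to stationarity by a geometric term plus the probabilities of leaving $R_0$. The theorem has three restrictions. The set $R_0$ must satisfy one of two structural conditions, the chain must start in $R_0$, and only an upper bound is given.

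Their main application is a Gibbs sampler for a random effect model related to the James–Stein estimator [24]. They proved that it mixes in $O(1)$ iterations from a specially chosen state, and in $O(\log n)$ iterations from a shrinking neighborhood of that state. They conjectured that $O(\log n)$ iterations also suffice from a neighborhood of fixed size, and they had no bound outside the large set [26, Section 3.3.2].

Other localized methods have since been developed, including approximate spectral gaps [3] and two-stage drift conditions [27]. The closest recent results are those of Oberdörster [16, 17]. They need no structural condition on the set. However, they require the transition laws from any two of its points to overlap, so the whole large set plays the role of the small set. For hierarchical models, Ascolani and Zanella [2] proved $O(1)$ mixing in considerable generality, but from warm starts. Davis and Hobert [9] studied the spectral gap of the James–Stein sampler numerically. To our knowledge, the questions in [26] about initial states have remained open.

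In this paper, we address all three restrictions; see Theorem 2.4. For reversible chains, and for compositions of positive steps such as Gibbs updates, the large set may be any measurable set. Moves that leave it may be ignored when checking the drift. The main new step is a bound on the stationary tail of the drift function that uses no information about the drift outside $R_0$. Example 2.1 shows that some hypothesis on the algorithm is necessary.

As an application, Theorem 3.1 determines the mixing time of the James–Stein sampler from every initial state. In particular, the mixing time is bounded if and only if the drift function of [26] is bounded at the initial state. From a fixed incorrect value of the variance, it is an explicit multiple of $\log n$ plus $O(1)$. From a variance close enough to zero, it is of order $\sqrt n$.

*Notation:* We write $\|\cdot\|_{\mathrm{var}}$ for total variation distance, $\mathcal L(X)$ for the law of $X$, and $\nu(f)$ for $\int f\,d\nu$. The inner product of $L^2(\pi)$ is $\langle\cdot,\cdot\rangle_\pi$. The standard normal distribution function is $\Phi$, and $\varpi=3.14159\ldots$, since $\pi$ denotes the stationary distribution. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

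## 2. Killed Drift Conditions and Arbitrary Large Sets

Let $\{X^{(k)}\}$ be a Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ and stationary distribution $\pi$. The generalized drift condition of [26] asks for $f:\mathcal X\to[0,\infty)$, $0\le\lambda<1$ and $b<\infty$ such that
$$
Pf(x)\le\lambda f(x)+b,\qquad x\in R_0, \tag{2.1}
$$
together with one of the following.

**(C1)** $R_0=\{f\le d_0\}$ for some $d_0$.

**(C1')** $P=P_1\cdots P_I$ with each $P_i$ reversible, and $\tilde Pf\le Pf$ on $R_0$. Here $\tilde P=\tilde P_1\cdots\tilde P_I$, and $\tilde P_i$ is $P_i$ with all moves out of $R_0$ rejected.

### 2.1. Intuition

A global drift condition brings the chain to the small set. It also shows that $\pi$ lives near the small set, through the bound $\pi(f)\le b/(1-\lambda)$. The local condition (2.1) alone does not have this second consequence.

**Example 2.1.** Let $\pi$ be uniform on $\mathcal X=\{*\}\cup\mathbb Z_N$. Let $J_1$ and $J_2$ be the kernels that fix $*$ and map $i$ to $-i$ and $-i-1$, respectively. With $\eta=2^{-N-2}$, set
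$$
P_1(x,\cdot)=(1-\eta)J_1(x,\cdot)+\eta\pi,\qquad P_2=J_2 .
$$
Both steps are reversible. With probability $1-\eta$, the kernel $P=P_1P_2$ fixes $*$ and moves $i$ to $i-1$. Otherwise it draws from $\pi$.

Take $R_0=\mathcal X\setminus\{0\}$, $f(*)=0$, and $f(i)=2^{i+3}$ for $0\le i<N$. Then (2.1) holds with $\lambda=1/2$ and $b=1$, and the small set $\{f\le5\}$ is the single point $*$. Start at $*$ and take $k=\lceil\sqrt N\rceil$. As $N\to\infty$, both $k\pi(R_0^c)$ and $\sum_{i\le k}P^i(*,R_0^c)$ tend to zero. However,
$$
\|P^k(*,\cdot)-\pi\|_{\mathrm{var}}=(1-\eta)^k\frac N{N+1}\to1 .
$$

In this example, stationary mass circulates. It drifts down through $R_0$ and is lifted back up through a set of tiny measure. We will show that reversible chains and Gibbs samplers cannot behave in this way. The example is itself a composition of reversible steps, so for Gibbs samplers we must use a further property, namely positivity.

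### 2.2. New Quantitative Bound

**Definition 2.2** (Killed drift condition). A measurable function $f:R_0\to[0,\infty)$ satisfies the *killed drift condition* if, for some $0\le\lambda<1$ and $0\le b<\infty$,
$$
\int_{R_0}f(y)\,P(x,dy)\le\lambda f(x)+b,\qquad x\in R_0 . \tag{2.2}
$$
We extend $f$ by zero outside $R_0$.

This condition is weaker than (2.1). Call a kernel $K$ *positive* if it is $\pi$-reversible and $\langle g,Kg\rangle_\pi\ge0$ for all $g\in L^2(\pi)$.

**Definition 2.3.** A number $\kappa$ is *admissible* in each of the following cases.

**(S0)** $\kappa=0$, if $\pi(f)\le b/(1-\lambda)$.

**(S1)** $\kappa=1$, if $P$ is reversible.

**(S2)** $\kappa=I$, if $P$ is a composition of at most $I$ positive kernels, or a finite mixture of such compositions with fixed weights.

The generalized drift condition of [26] implies (S0); see Lemma A.1. Conditions (S1) and (S2) are properties of the algorithm alone and involve neither $f$ nor $R_0$.

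**Theorem 2.4.** *Suppose that (2.2) holds on a measurable set $R_0$ and that $\kappa$ is admissible. Suppose also that, for some $d>2b/(1-\lambda)$ and $0<\epsilon<1$,*
$$
\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{var}}\le1-\epsilon,\qquad x,y\in R:=\{z\in R_0:f(z)\le d\}. \tag{2.3}
$$
*Let $\alpha^{-1}=\frac{1+2b+\lambda d}{1+d}$ and $\Lambda=1+2(\lambda d+b)$. Let $q\in(0,1)$ solve $(\alpha\Lambda)^q(1-\epsilon)^{1-q}=1$, and define*
$$
\gamma=\alpha^{-q},\qquad
\Psi(L)=\frac{\big(\sqrt{b/L}+\sqrt{\kappa\,\pi(R_0^c)}\big)^2}{1-\lambda},\qquad
\tau=\inf\{i\ge0:X^{(i)}\notin R_0\}.
$$

*(a) For every initial distribution $\nu$ and every $k\ge1$,*
$$
\|\nu P^k-\pi\|_{\mathrm{var}}\le\gamma^k\big(1+\nu(f)\big)+\Psi(\gamma^{-k})+\mathbb P_\pi(\tau<k)+\mathbb P_\nu(\tau<k). \tag{2.4}
$$

*(b) For $L>0$, let $T_L\ge0$ be the hitting time of $S_L=\{x\in R_0:f(x)\le L\}$. For every $\nu$, every $k\ge0$ and every $j\ge1$,*
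$$
\mathbb P_\nu(T_L>k)-\pi(R_0^c)-\Psi(L)\le\|\nu P^k-\pi\|_{\mathrm{var}}\le\mathbb P_\nu(T_L>k-j)+\mathcal E(j,L), \tag{2.5}
$$
*where*
$$
\mathcal E(j,L)=\gamma^j(1+L)+\Psi(\gamma^{-j})+j\,\pi(R_0^c)+\sup_{x\in S_L}\mathbb P_x(\tau<j).
$$

*Proof.* See Appendix A. ∎

**Remark 2.5.** Condition (2.3) is the pairwise minorization of [21], and it follows from the usual minorization. Hence the hypotheses of [26, Theorem 2.6] imply ours with $\kappa=0$, and (2.4) then gives
$$
\|\nu P^k-\pi\|_{\mathrm{var}}\le\gamma^k\Big(1+\nu(f)+\frac b{1-\lambda}\Big)+k\,\pi(R_0^c)+\sum_{i<k}\nu P^i(R_0^c).
$$
The geometric rate in [26] is at least $\max\{(1-\epsilon)^r,\alpha^{-1}(\alpha\Lambda)^r\}$, where $r$ is a tuning parameter. The geometric mean of these two numbers with weights $1-q$ and $q$ equals $\gamma$. So our rate is no worse for any $r$.

**Remark 2.6.** Dropping (C1) and (C1') costs only a factor depending on $\kappa$. Since $\lambda\le\gamma$, the inequality $\gamma^k\le1/2$ implies $1/(1-\lambda)\le2k$. In that range the right side of (2.4) is at most
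$$
\gamma^k\Big(1+\nu(f)+\frac{2b}{1-\lambda}\Big)+(1+4\kappa)\,k\,\pi(R_0^c)+\mathbb P_\nu(\tau<k).
$$

**Remark 2.7.** A Gibbs update is an orthogonal projection, so (S2) covers every Gibbs sampler with $I$ blocks. Lazy reversible kernels are also positive. So are random-walk Metropolis updates with Gaussian proposals [7], and hit-and-run and slice updates [25]. Any of these may therefore be used within a scan.

### 2.3. Complexity Bound

As in [26], for $0<c<1$ the mixing time from $x$ is
$$
K_{c,x}=\min\{k:\|P^k(x,\cdot)-\pi\|_{\mathrm{var}}\le c\}.
$$
When the constants do not depend on the dimension, Theorem 2.4 reduces this mixing time to a hitting time.

**Corollary 2.8.** *Consider a sequence of chains satisfying the hypotheses of Theorem 2.4 with fixed $\lambda,b,d,\epsilon,\kappa$. Suppose that $\pi(R_0^c)\to0$, and that $\sup_{x\in S_L}\mathbb P_x(\tau<j)\to0$ for all fixed $j$ and $L$. Then for every $\beta>0$ and every sufficiently large $L$, there is a constant $J$ such that, for all but finitely many chains,*
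$$
\mathbb P_\nu(T_L>k)-\beta\le\|\nu P^k-\pi\|_{\mathrm{var}}\le\mathbb P_\nu(T_L>k-J)+\beta\qquad\text{for all }\nu\text{ and }k .
$$

*Proof.* Take $L$ with $b/((1-\lambda)L)<\beta$, and then $J$ with $\gamma^J(1+L+b/(1-\lambda))<\beta$. All other error terms in (2.5) tend to zero. ∎

### 2.4. Discussions

- *Necessity of a hypothesis.* By Example 2.1, no fixed $\kappa$ makes (2.4) valid for all compositions of two reversible steps. We do not claim that the linear dependence on $I$ in (S2) is optimal.
- *Local Dobrushin contraction.* Taking $f=0$, $\lambda=b=0$ and $d\to\infty$ in (2.4) recovers [16, Corollary 2]. The exit probability $\mathbb P_\nu(\tau<k)$ must still be estimated, and [17] gives a general tool for this.
- *Earlier ideas.* The coupling in Appendix A follows [22, 23], with a Hölder interpolation as in [19]. The link between mixing and hitting is well established [1, 6, 15], and part (b) follows quickly from part (a) and the stationary tail bound. Tail bounds with an exceptional set are also used in queueing theory [14], where the drift must be controlled on that set as well. Lemma A.3 needs no such control.

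## 3. Gibbs Sampler Mixing Time

We consider the model of [24] and [26, Section 3.3]:
$$
Y_i\mid\theta_i\sim\mathcal N(\theta_i,1),\qquad\theta_i\mid\mu,A\sim\mathcal N(\mu,A),\qquad1\le i\le n,
$$
with a flat prior on $\mu$ and $A\sim\mathbf{IG}(a_0,b_0)$. A general known error variance $\sigma_V^2$ reduces to this case: divide $Y,\theta,\mu$ by $\sigma_V$, and $A,b_0$ by $\sigma_V^2$.

Put $m=n-1$. The sampler of [26] moves from $x=(A,\mu,\theta)$ by drawing, in order,
$$
\mu'\sim\mathcal N\Big(\bar\theta,\frac An\Big),\qquad
\theta_i'\sim\mathcal N\Big(\frac{\mu'+AY_i}{1+A},\frac A{1+A}\Big),\qquad
A'\sim\mathbf{IG}\Big(a_0+\frac m2,\ b_0+\frac12\sum_i(\theta_i'-\bar\theta')^2\Big).
$$
We write $\pi$ for its stationary distribution. The posterior is the limit law of the shifted output $(A_k,\mu_{k+1},\theta_{k+1})$, whose mixing time differs by at most two (Appendix B.1).

We make the same assumption on the data as [26]. For some constants $0<\underline A\le\overline A<\infty$,
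$$
\underline A\le\hat A:=\frac1m\sum_i(Y_i-\bar Y)^2-1\le\overline A . \tag{3.1}
$$

### 3.1. Main Results

Define
$$
u=\sqrt n(\bar\theta-\bar Y),\qquad\hat s=\frac{\hat A}{1+\hat A},\qquad\rho=1-\hat s^2,\qquad\omega=\sqrt{\frac{2b_0\hat A}m}.
$$
While $A$ is small, it increases by about $w(A)=2b_0/m+\hat AA^2$ per iteration. The escape from small values is described by
$$
\varphi(A)=\int_A^\infty\frac{dy}{w(y)}=\frac1\omega\arctan\frac\omega{\hat AA},\qquad
\ell(A)=\frac12\log\Big(1+\frac1{w(A)}\Big).
$$
After the escape, the times needed by the coordinates $A$ and $u$ are
$$
t_A=\frac{\log\big(1+\sqrt n\min\{|A-\hat A|,1\}\big)}{\log(1/\rho)},\qquad
t_u=\frac{\log\big(1+|u|\,e^{-\ell(A)/\hat A}/(1+A)\big)}{\log(1+\hat A)}.
$$
Finally, set
$$
t_n(x)=\varphi(A)+\frac{\ell(A)}{\hat s^2}+\max\{t_A,t_u\},\qquad
\sigma_n^2(x)=\frac1{2b_0\hat A}\int_0^{\varphi(A)}\sin^2(2\omega t)\,dt . \tag{3.2}
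$$

**Theorem 3.1.** *Let $0<c<1$, $\beta>0$ and $z_c=\Phi^{-1}(1-c)$. There are constants $C$ and $N$, depending only on $c,\beta,a_0,b_0,\underline A,\overline A$, with the following property. For all $n\ge N$, all data satisfying (3.1), and every initial state $x$,*
$$
\big|K_{c,x}-t_n(x)-z_c\,\sigma_n(x)\big|\le\beta\,\sigma_n(x)+C\Big(1+\frac{t_n(x)}{\sqrt n}\Big).
$$

*Proof.* See Appendix B. ∎

The last term is $O(1)$ whenever $\log(1+|u|)=O(\sqrt n)$. Also $\sigma_n^2=O(t_n)$. Hence, along any sequence of initial states with $t_n\to\infty$, we have $K_{c,x}/t_n\to1$ for every $c$. That is, the sampler has a cutoff.

### 3.2. Initial state

We first give the order of the mixing time on the whole state space.

**Corollary 3.2.** *For fixed $c$ and large $n$, uniformly in $x$,*
$$
K_{c,x}\asymp1+\min\Big\{\frac1A,\sqrt n\Big\}+\log\big(1+\sqrt n\min\{|A-\hat A|,1\}\big)+\log\Big(1+\frac{|u|}{1+A}\Big).
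$$
*In particular, $K_{c,x}=O(1)$ if and only if the drift function $f_n(x)=u^2+n(A-\hat A)^2$ of [26] is $O(1)$.*

*Proof.* Since $K_{c,x}\ge1$ and $\sigma_n^2=O(t_n)$, Theorem 3.1 gives $K_{c,x}\asymp1+t_n$. We have $\varphi\asymp w^{-1/2}\asymp\min\{1/A,\sqrt n\}$ and $\ell=O(\varphi)$. Finally, $t_u\log(1+\hat A)$ is within $\ell/\hat A$ of $\log(1+|u|/(1+A))$. ∎

The conjecture in [26] concerns the states with $f_n(x)=\Theta(n)$ in a large set contained in $\{A\ge\delta\}$. The next result proves it for a larger set of states and identifies the mixing time there.

**Corollary 3.3.** *Fix $\delta,p>0$. Uniformly over states with $A\ge\delta$ and $|u|\le n^p$,*
$$
K_{c,x}=\max\{t_A,t_u\}+O(1)=O(\log n).
$$
*If in addition $|A-\hat A|\ge\delta$ and $|\bar\theta-\bar Y|=O(1)$, then*
$$
K_{c,x}=\frac{\log n}{2\log(1/\rho)}+O(1).
$$

*Proof.* For $A\ge\delta$, the quantities $\varphi$, $\ell$ and $\sigma_n$ are bounded. In the second case $t_u\le t_A+O(1)$, because $1+\hat A=1/(1-\hat s)\ge1/\rho$. ∎

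We turn to the "bad" states, where $A$ is close to zero.

**Corollary 3.4.** *Fix $p>0$. If $A=o(n^{-3/4})$ and $|u|\le n^p$, then*
$$
K_{c,x}=\frac\varpi2\sqrt{\frac n{2b_0\hat A}}+\big(z_c+o(1)\big)\frac{\sqrt\varpi}{2\,(2b_0\hat A)^{3/4}}\,n^{1/4}.
$$
*The same expansion holds for the supremum of $K_{c,x}$ over all states with $|u|\le n^p$.*

*Proof.* Here $t_n=\varphi(A)+O(\log n)$. In the limit $A\to0$, we have $\varphi(0)=\varpi/(2\omega)$ and $\sigma_n^2(0)=\varpi/(8b_0\hat A\omega)$. For all $A$,
$$
0\le\varphi(0)-\varphi(A)\le\frac{mA}{2b_0},\qquad
0\le\sigma_n(0)-\sigma_n(A)\le Cn^{-1/4}\big(\varphi(0)-\varphi(A)\big).
$$
Both claims now follow from Theorem 3.1. ∎

### 3.3. Discussions

- *Large set.* The proof applies Theorem 2.4 to the variance coordinate with $R_0=[\eta,\infty)$. In [26], large values of $A$ were also removed, only so that (C1') could be checked. That step is no longer needed.
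- *Related phenomena.* Slow escape from a small variance is familiar in practice [12]. Cutoff is also known for other chains that follow a contracting deterministic motion [5]. Theorem 3.1 quantifies both effects and the transition between them.
- *What is not proved.* The constants $C$ and $N$ are not explicit, and we keep assumption (3.1). The theorem concerns a fixed accuracy $c$, so it does not address the spectral gap considered in [9].

## Appendix A. Proof of Theorem 2.4

We first check that the setting of [26] is included.

**Lemma A.1.** *Condition (2.1), together with (C1) or (C1'), implies $\int_{R_0}f\,d\pi\le b/(1-\lambda)$.*

*Proof.* Under (C1), let $V=\min\{f,d_0\}$. Then $PV-V\le b-(1-\lambda)f$ on $R_0$, and $PV-V\le0$ outside $R_0$. The claim follows from $\pi(PV-V)=0$.

Under (C1'), we may assume $\pi(R_0)>0$. The kernel $\tilde P$ preserves $\pi'=\pi(\cdot\mid R_0)$ and satisfies $\tilde P^kf\le\lambda^kf+b/(1-\lambda)$. Hence
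$$
\pi'(\min\{f,N\})\le\pi'\big(\min\{\lambda^kf+b/(1-\lambda),N\}\big).
$$
Let $k\to\infty$ and then $N\to\infty$. ∎

The next lemma excludes the circulation seen in Example 2.1. Inequality (A.2) is classical, and its diffusion version is used with Lyapunov functions in [4]. For matrices, ratio inequalities of the type (A.3) go back to Friedland and Karlin [11].

**Lemma A.2.** *Assume (S1) or (S2). Let $V$ be a measurable function bounded above and below by positive constants. Then for every measurable $B$,*
$$
\int_B\Big(1-\frac{PV}V\Big)d\pi\le\kappa\,\pi(B^c). \tag{A.1}
$$

*Proof.* Let $K$ be reversible and let $g\ge0$ be bounded. By symmetry and the arithmetic-geometric mean inequality,
$$
\pi\Big(g^2\frac{KV}V\Big)=\frac12\iint\Big[g(x)^2\frac{V(y)}{V(x)}+g(y)^2\frac{V(x)}{V(y)}\Big]\pi(dx)K(x,dy)\ge\langle g,Kg\rangle_\pi . \tag{A.2}
$$
For $g=\mathbf 1_B$, the right side is at least $\pi(B)-\pi(B^c)$. This proves (A.1) under (S1).

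Now let $K$ be positive. Applying positivity to $g-\pi(g)$ gives $\langle g,Kg\rangle_\pi\ge\pi(g)^2$. With $g=V/KV$, inequality (A.2) therefore gives $\pi(g)\ge\pi(g)^2$, that is,
$$
\pi(V/KV)\le1 . \tag{A.3}
$$
Since $\log t\le t-1$, it follows that
$$
\int_B\log\frac V{KV}\,d\pi\le1-\pi(B)=\pi(B^c). \tag{A.4}
$$

Suppose $P=P_1\cdots P_I$ with each $P_i$ positive. Put $V_I=V$ and $V_{i-1}=P_iV_i$. Apply (A.4) to each pair $(P_i,V_i)$ and add. The logarithms telescope, so
$$
\int_B\log\frac V{PV}\,d\pi\le I\,\pi(B^c).
$$
Since $1-1/t\le\log t$, this implies (A.1). The left side of (A.1) is affine in $P$, so mixtures are covered as well. ∎

**Lemma A.3.** *If (2.2) holds and $\kappa$ is admissible, then $\pi(\min\{1,f/L\})\le\Psi(L)$ for every $L>0$.*

*Proof.* Under (S0) this is immediate. Otherwise, fix $a>0$ and apply Lemma A.2 with $B=R_0$ and $V=a+\min\{f,N\}$. On $R_0$, (2.2) gives
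$$
1-\frac{PV}V\ge\frac{\min\{f,N\}-\min\{\lambda f+b,N\}}{a+\min\{f,N\}}\ge-\frac ba .
$$
As $N\to\infty$, the middle expression tends to $((1-\lambda)f-b)/(a+f)$. By Fatou's lemma,
$$
(1-\lambda)\,\pi\Big(\frac f{a+f}\Big)\le\frac ba+\kappa\,\pi(R_0^c).
$$
Since $\min\{1,f/L\}\le(1+a/L)f/(a+f)$, we obtain
$$
(1-\lambda)\,\pi(\min\{1,f/L\})\le\Big(1+\frac aL\Big)\Big(\frac ba+\kappa\,\pi(R_0^c)\Big).
$$
The infimum of the right side over $a>0$ is $(1-\lambda)\Psi(L)$. ∎

*Proof of Theorem 2.4(a).* Let $\bar P$ be a kernel that couples $P(x,\cdot)$ and $P(y,\cdot)$ maximally. Such a kernel exists on a standard Borel space [10, Section 19.1]. Put
$$
h(x,y)=1+f(x)+f(y),\qquad W=h^q\,\mathbf 1\{x\ne y\}.
$$
We claim that $\bar PW\le\gamma W$ on $R_0\times R_0$. Both sides vanish when $x=y$, so let $x\ne y$. By (2.2),
$$
\bar Ph\le1+2b+\lambda(f(x)+f(y)).
$$

If $(x,y)\notin R\times R$, then $f(x)+f(y)>d$, so $\bar Ph\le h/\alpha$. The claim follows from Jensen's inequality. If $(x,y)\in R\times R$, then Hölder's inequality and (2.3) give
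$$
\bar PW\le\Lambda^q(1-\epsilon)^{1-q}=\gamma\le\gamma W .
$$

Run the coupled chain $(X^{(i)},Y^{(i)})$ from $\nu\otimes\pi$. Consider the event that both copies lie in $R_0$ at times $0,\dots,k-1$ and differ at time $k$. By the claim and $h\ge1$, its probability given the initial pair $(x,y)$ is at most
$$
\min\{1,\gamma^kh(x,y)\}\le\gamma^k(1+f(x))+\min\{1,\gamma^kf(y)\}.
$$
Integrate, apply Lemma A.3 with $L=\gamma^{-k}$, and add the two exit probabilities. The coupling inequality gives (2.4). ∎

*Proof of Theorem 2.4(b).* Lemma A.3 gives $\pi(S_L^c)\le\pi(R_0^c)+\Psi(L)$. Also $\nu P^k(S_L^c)\ge\mathbb P_\nu(T_L>k)$. These two facts give the lower bound.

By part (a) and monotonicity of the distance to stationarity, $\|P^i(x,\cdot)-\pi\|_{\mathrm{var}}\le\mathcal E(j,L)$ for all $x\in S_L$ and $i\ge j$. The upper bound follows from the strong Markov property at $T_L$. ∎

## Appendix B. Proof of Theorem 3.1

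Throughout, $n$ is large. Unless stated otherwise, constants depend only on $a_0,b_0,\underline A,\overline A$ and on the order of any moment involved. We write $O_2(y)$ for a random variable whose $L^2$ norm, given the current state, is $O(y)$. Limits and the symbols $O_P,o_P$ refer to an arbitrary sequence of data sets and initial states with $n\to\infty$.

### B.1. Reduction to two coordinates

Let $s=A/(1+A)$ and $y=Y-\bar Y\mathbf 1$, so that $\|y\|^2=m(1+\hat A)$. Projecting $\theta'$ onto $\mathbf 1$ and its orthogonal complement gives
$$
A'=\frac{2b_0+\|sy+\sqrt s\,\xi\|^2}G,\qquad u'=(1-s)u+\sqrt{1-(1-s)^2}\,\xi_0 . \tag{B.1}
$$
Here $\xi$ is standard normal in the $m$-dimensional space $\mathbf 1^\perp$, $\xi_0\sim\mathcal N(0,1)$, and $G\sim\chi^2_{m+2a_0}$, all independent. For the variance of $u'$ we used $(1-s)^2A+s=1-(1-s)^2$. A similar reduction is used for simulation in [9].

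Thus $(A_k)$ is itself a Markov chain, with kernel $P_A$ say. It is a marginal chain of the two-block Gibbs sampler for $(A,\theta-\bar\theta\mathbf 1)$, so it is reversible with respect to the posterior marginal $\pi_A$. Its transition density is strictly positive, so it converges to $\pi_A$ from every state. Given the whole path $(A_j)$,
$$
u_k\sim\mathcal N\big(e^{-H_k}u_0,\ 1-e^{-2H_k}\big),\qquad H_k=\sum_{j<k}\log(1+A_j). \tag{B.2}
$$

Let $\mathcal D(k)$ be the total variation distance between $\mathcal L(A_k,u_k)$ and the stationary law $\pi_A\otimes\mathcal N(0,1)$. The pair $(A_k,u_k)$ is a function of $X^{(k)}$, and it determines the conditional law of $X^{(k+1)}$. Hence
$$
\mathcal D(k)\le\|\mathcal L(X^{(k)})-\pi\|_{\mathrm{var}}\le\mathcal D(k-1). \tag{B.3}
$$
In the same way, the distance of $(A_k,\mu_{k+1},\theta_{k+1})$ from the posterior lies between $\mathcal D(k+1)$ and $\mathcal D(k)$.

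### B.2. One-step estimates

By (B.1), $A'=(F+U)\,m/G$, where
$$
F=s+s^2(1+\hat A)+\frac{2b_0}m=A+s^2(\hat A-A)+\frac{2b_0}m,\qquad
U=s\Big(\frac{\|\xi\|^2}m-1\Big)+\frac{2s^{3/2}\,y\cdot\xi}m .
$$
The variables $\|\xi\|^2/m-1$, $y\cdot\xi/m$ and $m/G-1$ are $O(n^{-1/2})$ in every fixed $L^p$. Also $s\le F\le C$ and $\mathbb E(m/G)=1+O(1/n)$. Therefore, uniformly in $A>0$,
$$
\|A'-F\|_p\le CF/\sqrt n,\qquad|\mathbb EA'-F|\le CF/n . \tag{B.4}
$$
In particular, $\mathbb P(|A'-F|>F/3)$ decays faster than every power of $n$, and
$$
\mathbb E\big|A'-\hat A-(1-s^2)(A-\hat A)\big|\le C/\sqrt n . \tag{B.5}
$$

Write $\Delta\psi=\psi(A')-\psi(A)$, and define
$$
r=\sqrt w,\qquad g=\frac Aw,\qquad\varepsilon=r^2+n^{-1/2},\qquad\zeta=\frac{\|\xi\|^2-G+2a_0}m .
$$
Then $r\asymp A+n^{-1/2}$. Moreover $\mathbb E\zeta=0$, $\mathbb E\zeta^2=4(m+a_0)/m^2$ and $\mathbb E\zeta^4=O(n^{-2})$.

**Lemma B.1.** *Uniformly for $A\le\min\{1,\underline A\}$:*

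*(a) $\mathbb E\Delta A=w\,(1+O(r))$.*

*(b) $\mathbb E\Delta\varphi=-1+\hat AA/\hat s^2+O(\varepsilon)$, and $\Delta\varphi-\mathbb E\Delta\varphi=-g\zeta+O_2(\sqrt\varepsilon)$.*

*(c) $\mathbb E\Delta\log r=\hat AA+O(r^2)$, and $\Delta\log r=O_2(r)$.*

*Proof.* Put $v=F-A$. Then $0\le v\le w$, $F=O(r)$, and
$$
v=w-(1+2\hat A)A^3+O(A^4).
$$
By (B.4),
$$
\|\Delta A\|_p=O(r^2),\qquad\mathbb E\Delta A=v+O(r/n),\qquad\mathbb E(\Delta A)^2=v^2+O(r^2/n). \tag{B.6}
$$
This gives (a). Next, $m/G=1-(G-\mathbb EG)/m+O_2(1/n)$, and both $s-A$ and $F-A$ are $O(r^2)$. Expanding $(F+U)m/G$ therefore gives
$$
\Delta A=v+A\zeta+O_2\big(r^{3/2}n^{-1/2}\big). \tag{B.7}
$$

We also need a bound on Taylor remainders. Suppose that $|\psi^{(j)}|\le Cr^{-i}$ on $(0,\infty)$, where $i\ge0$. We claim that the remainder of order $j$ in the expansion of $\Delta\psi$ is $O_2(r^{2j-i})$. On $\{A'\ge A/2\}$, the function $r$ is at least $r(A)/2$ between $A$ and $A'$, so (B.6) applies. The complement has probability smaller than any power of $n$, because $F\ge A$. There we use $\sup r^{-i}=O(n^{i/2})$ and the Cauchy–Schwarz inequality.

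Now $\varphi'=-1/w$, $\varphi''=2\hat AA/w^2=O(r^{-3})$, and $\varphi'''=O(r^{-4})$. Hence
$$
\begin{aligned}
\mathbb E\Delta\varphi&=-\frac vw+\frac{\hat AA\,v^2}{w^2}+O\Big(r^2+\frac1{nr}\Big)\\
&=-1+(1+2\hat A)\frac{A^3}w+\hat AA+O(\varepsilon).
\end{aligned}
$$
We have $A^3/w=A/\hat A+O(1/(nr))$ and $(1+2\hat A)/\hat A+\hat A=\hat A/\hat s^2$. This proves the first part of (b). The second part follows from (B.7) and $\Delta\varphi=-\Delta A/w+O_2(r)$.

Finally, $(\log r)'=\hat AA/w$ and $(\log r)''=O(r^{-2})$. Thus $\Delta\log r=(\hat AA/w)\Delta A+O_2(r^2)$, and (c) follows from (a) and (B.6). ∎

We now fix a constant $0<\eta\le\min\{1,\underline A/4\}$ so small that, for large $n$ and all $A<\eta$,
$$
\mathbb E\Delta\varphi\le-\tfrac12,\qquad\mathbb E\Delta A\ge\tfrac12w,\qquad F\le\tfrac32\eta . \tag{B.8}
$$

### B.3. Escape from the bad states

Let $\zeta_{k+1}$ be the variable $\zeta$ for the step from time $k$ to time $k+1$. Define
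$$
T=\min\{k\ge0:A_k\ge\eta\},\qquad M_k=-\sum_{j<k}g(A_j)\zeta_{j+1},\qquad M=M_T .
$$

**Lemma B.2.** *We have*
$$
T=\varphi(A_0)+\frac{\ell(A_0)}{\hat s^2}+M+O_P(1),\qquad H_T=\frac{\ell(A_0)}{\hat A}+O_P(1). \tag{B.9}
$$
*If $A_0<\eta$, then $\mathbb P(A_T>2\eta)\to0$. If $\sigma_n$ is bounded, then $M=O_P(1)$. If $\sigma_n\to\infty$, then $M/\sigma_n$ converges in law to $\mathcal N(0,1)$.*

*Proof.* If $A_0\ge\eta$, then $T=M=0$ and $\varphi,\ell,\sigma_n$ are bounded. So assume $A_0<\eta$.

*Step 1: the errors are summable.* By (B.8) and optional stopping, $\mathbb ET\le2\varphi(A_0)\le C\sqrt n$. For $A<\eta$, (B.4) and (B.8) give $\mathbb E[A';A'>2\eta]\le C/n$. Summing over the steps before $T$ gives $\mathbb E[A_T;A_T>2\eta]\le C/\sqrt n$.

This proves the claim about $A_T$. It also shows that $\mathbb EA_{\min\{T,k\}}\le C$ for all $k$. The second inequality in (B.8) then gives $\mathbb E\sum_{k<T}w(A_k)\le C$. Consequently,
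$$
\mathbb E\sum_{k<T}\varepsilon(A_k)\le C . \tag{B.10}
$$
Thus, up to time $T$, partial sums of terms of size $O(\varepsilon)$ are uniformly $O_P(1)$. By Doob's inequality, the same holds for martingale differences of size $O_2(\sqrt\varepsilon)$.

*Step 2: the expansions.* Summing Lemma B.1(c) gives
$$
\hat A\sum_{k<T}A_k=\log r(A_T)-\log r(A_0)+O_P(1)=\ell(A_0)+O_P(1). \tag{B.11}
$$
Since $\log(1+A)=A+O(\varepsilon)$, the formula for $H_T$ follows. Summing Lemma B.1(b) gives, uniformly in $k\le T$,
$$
\varphi(A_k)=\varphi(A_0)-k+\frac{\hat A}{\hat s^2}\sum_{j<k}A_j+M_k+O_P(1). \tag{B.12}
$$
Take $k=T$, and use (B.11) and $0\le\varphi(A_T)\le\varphi(\eta)\le C$. This gives the formula for $T$.

*Step 3: the fluctuations.* From $\hat AA=\omega\cot(\omega\varphi(A))$ we obtain
$$
g(A)=\chi(\varphi(A)),\qquad\chi(t):=\frac{\sin(2\omega t)}{2\omega}.
$$
Set $\chi(t)=0$ for $t<0$. Then $\chi$ is 1-Lipschitz and $|\chi|\le C\sqrt n$. The increments of $(M_k)$ therefore have bounded conditional variance, so $\max_{k\le T}|M_k|=O_P(n^{1/4})$. Since $\ell=O(\log n)$, (B.11) and (B.12) give
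$$
\max_{k\le T}|\varphi(A_k)-\varphi(A_0)+k|=O_P(n^{1/4}).
$$
In particular, $|T-\varphi(A_0)|=O_P(n^{1/4})$.

Consider the two functions of $t\ge0$ given by
$$
g(A_{\lfloor t\rfloor})\mathbf 1\{t<T\}\qquad\text{and}\qquad\chi(\varphi(A_0)-t).
$$
They differ uniformly by $O_P(n^{1/4})$, and both vanish outside an interval of length $O_P(\sqrt n)$. So their $L^2(dt)$ norms differ by $O_P(\sqrt n)$. By (3.2), the norm of the second is $\sqrt m\,\sigma_n/2$. It follows that
$$
\langle M\rangle:=\mathbb E\zeta^2\sum_{k<T}g(A_k)^2\qquad\text{satisfies}\qquad\langle M\rangle^{1/2}=\sigma_n+O_P(1).
$$

If $\sigma_n$ is bounded, tightness of $M$ follows from the stopping inequality $\mathbb P(|M|>a)\le a'/a^2+\mathbb P(\langle M\rangle>a')$.

If $\sigma_n\to\infty$, then $\langle M\rangle/\sigma_n^2\to1$ in probability. The conditional fourth moments of the increments sum to at most $C\langle M\rangle=o_P(\sigma_n^4)$, which implies the conditional Lindeberg condition. These are the two hypotheses of the martingale central limit theorem with constant limiting variance [13, Corollary 3.1]. We apply it to the martingale stopped at $\min\{T,n\}$, noting that $\mathbb P(T>n)\to0$. ∎

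### B.4. Mixing from the large set

**Lemma B.3.** *For all $A_0\ge\eta$ and $k\ge1$,*
$$
\sum_{j=1}^k\mathbb E|A_j-\hat A|\le C\Big(1+\frac k{\sqrt n}\Big).
$$

*Proof.* By (B.4), $\mathbb E|A_1-\hat A|\le C$. Telescoping with (B.5) gives
$$
\sum_{j=1}^k\mathbb E\big[s_j^2|A_j-\hat A|\big]\le C(1+k/\sqrt n),\qquad s_j=\frac{A_j}{1+A_j}.
$$
This controls the terms with $A_j\ge\eta$.

For $A\ge\eta$ we have $F\ge\eta$, because $F$ is increasing in $A$. Hence $\mathbb P(A'<\eta/2)\le C/n$. The function $\varphi$ is $O(\sqrt n)$ everywhere, and it is bounded and Lipschitz on $[\eta/2,\infty)$, uniformly in $n$. Thus $\mathbb E\varphi(A_1)\le C$, and
$$
\mathbb E\Delta\varphi\le C|A-\hat A|+C/\sqrt n,\qquad A\ge\eta .
$$
Combining this with (B.8) and telescoping,
$$
\frac12\sum_{j=1}^k\mathbb P(A_j<\eta)\le C+\frac{Ck}{\sqrt n}+C\sum_{j=1}^k\mathbb E\big[|A_j-\hat A|;A_j\ge\eta\big].
$$
Since $|A-\hat A|\le\overline A$ for $A<\eta$, this controls the remaining terms. ∎

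**Lemma B.4.** *Corollary 2.8 applies to $P_A$, with $R_0=[\eta,\infty)$, $f(A)=\sqrt n\,|A-\hat A|$ on $R_0$, and $\kappa=1$.*

*Proof.* The kernel $P_A$ is reversible. By (B.5), the killed drift condition holds with $\lambda=1-\eta^2/(1+\eta)^2$ and a constant $b$. Fix $d>2b/(1-\lambda)$.

Take two points of the small set, with corresponding values $s$ and $\tilde s$. The Kullback–Leibler divergence between the Gaussian vectors in (B.1) is
$$
\mathrm{KL}=\frac m2\Big(\frac s{\tilde s}-1-\log\frac s{\tilde s}\Big)+\frac{m(1+\hat A)(s-\tilde s)^2}{2\tilde s}\le Cd^2 .
$$
The Bretagnolle–Huber inequality bounds total variation by $1-\frac12e^{-\mathrm{KL}}$. So (2.3) holds with a constant $\epsilon$.

For $A<\eta$ we have $|A-\hat A|\ge\underline A/2$. Dividing Lemma B.3 by $k$ and letting $k\to\infty$ therefore gives $\pi_A(R_0^c)\le C/\sqrt n$. Finally, if $A_0\in S_L$, then (B.5) gives $\mathbb E|A_i-\hat A|\le(L+Ci)/\sqrt n$. By Markov's inequality, $\sup_{x\in S_L}\mathbb P_x(\tau<j)\to0$. ∎

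**Lemma B.5.** *For every $\beta>0$ and every sufficiently large $L$, there is a constant $J$ such that, for all large $n$ and all $A_0\ge\eta$,*
$$
\mathbb P(|T_L-t_A|>J)\le\beta .
$$

*Proof.* Let $Z_k=\sqrt n(A_k-\hat A)$. By (B.5),
$$
Z_{k+1}=(1-s_k^2)Z_k+e_{k+1},\qquad\mathbb E|e_{k+1}|\le C .
$$
Put $k^*=\lceil t_A\rceil+1=O(\log n)$, and define
$$
\Theta=\sum_{j=1}^{k^*}|A_j-\hat A|,\qquad E_k=\sum_{i=1}^k\rho^{k-i}|e_i|,\qquad y_0=(1-s_0^2)|Z_0| .
$$
Then $\mathbb E\Theta\le C$ by Lemma B.3, and $\mathbb EE_k\le C$. Since $1-s^2\asymp1/(1+A)$, we also have $1+y_0\asymp\rho^{-t_A}$.

The function $\log(1-s^2)$ is 1-Lipschitz in $A$. So for $1\le i\le k\le k^*$, the product $\prod_{j=i}^{k-1}(1-s_j^2)$ is within a factor $e^\Theta$ of $\rho^{k-i}$. Solving the recursion gives, for $1\le k\le k^*$,
$$
e^{-\Theta}\rho^{k-1}y_0-e^\Theta E_k\le|Z_k|\le e^\Theta(\rho^{k-1}y_0+E_k).
$$
The upper bound shows that $Z_{k^*}$ is tight, uniformly in $A_0$. Hence $\mathbb P(T_L>k^*)\le\beta/2$ for large $L$.

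It remains to bound $\mathbb P(T_L<t_A-J)$, and we may assume $t_A>J$. Choose $h$ with $\mathbb P(\Theta>h)\le\beta/4$. For large $J$ we have $y_0\ge c_1\rho^{-t_A}$ with a constant $c_1>0$, and also $c_1e^{-h}\rho^{-J}\ge2L$. In particular, $|Z_0|>L$.

On $\{\Theta\le h\}$, if $|Z_k|\le L$ for some $1\le k\le t_A-J$, then
$$
E_k\ge\tfrac12c_1e^{-2h}\rho^{k-t_A}.
$$
By Markov's inequality, the probabilities of these events sum to at most $Ce^{2h}\rho^J$. This is below $\beta/4$ for large $J$. ∎

### B.5. Completion of the proof

Fix a sequence of data sets and initial states, and any sequence $C_n\to\infty$. Put
$$
B_n=C_n\Big(1+\frac{t_n}{\sqrt n}\Big),\qquad t^*=\max\{t_A,t_u\}.
$$
We will show that, for any integers $k=k_n\ge0$,
$$
\mathbb P(t_n+M>k+3B_n)-o(1)\le\mathcal D(k)\le\mathbb P(t_n+M>k-3B_n)+o(1). \tag{B.13}
$$

We use three consequences of the lemmas above. First, (B.9) gives $T+t^*=t_n+M+O_P(1)$.

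Second, with probability tending to one, the values of $t_A$ at $A_T$ and at $A_0$ differ by at most a constant. Indeed, either $T=0$, or both points lie in $(0,2\eta]$.

Third, Lemma B.2, and Lemma B.3 applied at time $T$, give for any integers $j=j_n\ge1$
$$
H_{T+j}=\frac{\ell(A_0)}{\hat A}+\log(1+A_0)+j\log(1+\hat A)+O_P\Big(1+\frac j{\sqrt n}\Big).
$$
By the definition of $t_u$, this can be written as
$$
H_{T+j}=\log\big(|u_0|+(1+A_0)e^{\ell(A_0)/\hat A}\big)+(j-t_u)\log(1+\hat A)+O_P\Big(1+\frac j{\sqrt n}\Big). \tag{B.14}
$$

*Upper bound in (B.13).* Let $j=\lceil t^*+B_n\rceil$ and condition on $A_0,\dots,A_T$. The strong Markov property, monotonicity of the distance to stationarity, and (B.2) give
$$
\begin{aligned}
\mathcal D(k)\le{}&\mathbb P(T+j>k)+\mathbb E\|P_A^j(A_T,\cdot)-\pi_A\|_{\mathrm{var}}\\
&+\mathbb E\big\|\mathcal N(e^{-H_{T+j}}u_0,\ 1-e^{-2H_{T+j}})-\mathcal N(0,1)\big\|_{\mathrm{var}} .
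\end{aligned}
$$
The second term tends to zero by Lemmas B.4 and B.5, since $j-t_A\to\infty$. The error in (B.14) is $o_P(B_n)$, so $H_{T+j}-\log(1+|u_0|)\to\infty$ in probability. Hence the third term also tends to zero, and the upper bound follows.

*Lower bound in (B.13).* It suffices to show that
$$
\mathcal D(k)\ge\mathbb P(T+t^*-2B_n\ge k)-o(1). \tag{B.15}
$$
We split the sequence into two cases.

Suppose first that $t_A\ge t^*-B_n-1$. Fix $\beta'>0$ and a large $L$. By Lemma B.4, $\mathcal D(k)\ge\mathbb P(T_L>k)-\beta'$ for large $n$. By Lemma B.5 applied at time $T$, we have $T_L>T+t^*-2B_n$ with probability at least $1-\beta'-o(1)$. Since $\beta'$ is arbitrary, (B.15) follows.

Otherwise $t^*=t_u>B_n+1$. Take $j=\lfloor t_u-B_n\rfloor\ge1$. Since $t_u\to\infty$, the first term in (B.14) is $\log|u_0|+o(1)$. Hence $e^{-H_{T+j}}|u_0|\to\infty$ in probability. On $\{T+j\ge k\}$ we have $H_k\le H_{T+j}$. So (B.2) gives, for every fixed $a$,
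$$
\mathbb P(|u_k|>a)\ge\mathbb P(T+j\ge k)-o(1).
$$
The stationary law of $u$ is $\mathcal N(0,1)$, so letting $a\to\infty$ gives (B.15). This completes the proof of (B.13).

*Conclusion.* Suppose that Theorem 3.1 fails for some $c$ and $\beta$. Then there is a sequence as above along which
$$
|K_{c,x}-t_n-z_c\sigma_n|>\beta\sigma_n+5B_n . \tag{B.16}
$$
Pass to a subsequence on which $\sigma_n$ is bounded or tends to infinity. Let
$$
k_+=\lceil t_n+(z_c+\beta)\sigma_n+4B_n\rceil,\qquad k_-=\lfloor t_n+(z_c-\beta)\sigma_n-4B_n\rfloor .
$$
Since $\sigma_n^2=O(t_n)$, we have $k_+\ge0$ for large $n$. In either case, (B.13) and Lemma B.2 show that eventually $\mathcal D(k_+)<c$, and that $\mathcal D(k_-)>c$ whenever $k_-\ge0$. By (B.3), $k_-<K_{c,x}\le k_++1$. This contradicts (B.16), because $B_n\to\infty$. ∎
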